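# KAPLAN–MEIER INTEGRALS AND MEASUREMENT ERROR: THE MINIMAX PRICE OF CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A right-censored lifetime is counted from an origin affected by an additive error of known law, and follow-up is finite. We determine the minimax rate for the integral of any nonzero function of bounded variation against the lifetime distribution, when the hazard rates of the lifetime and of the censoring time lie in known Sobolev balls of orders $s>1/2$ and $r\ge 0$. For ordinary smooth errors of order $\alpha\ge1$ having a bounded positive density with regular tails, this rate is the sum of the rate without censoring and of an interaction term $n^{-\kappa}$, where

$$\kappa=\frac{s+r+1}{2\alpha+\max(2s,\,2r,\,s+r+1/2)}$$

does not depend on the integrand. A necessary and sufficient condition for $\sqrt n$-estimation follows. For Gaussian errors and smooth integrands, the minimax rate is $(\log\log n/\log n)^{s+r+1}$. Thus the restricted mean lifetime, which is $\sqrt n$-estimable under censoring alone and under Gaussian error alone, has a logarithmic minimax rate under both.

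**Keywords.** Censored data; Measurement error; Kaplan–Meier integral; Restricted mean; Deconvolution; Minimax rates.

## 1. Introduction

The length of a pregnancy, the time since an infection and the time on a treatment recorded in a hospital database share a difficulty: the date from which they are counted is only known approximately. Such durations are usually right-censored too. An error on the origin shifts the lifetime $X$ and the censoring time $C$ by the same amount. Comte, Samson and Stirnemann [preprint; 2018] therefore describe the data by

$$Y_j=(X_j\wedge C_j)+\varepsilon_j,\qquad \delta_j=\mathbf 1_{X_j\le C_j},\qquad j=1,\dots,n, \tag{1}$$

where the triples $(X_j,C_j,\varepsilon_j)$ are i.i.d. with independent components and the law of $\varepsilon$ is known. This is the first of the two models of their preprint, and the one they apply to the length of pregnancy.

They estimate the hazard rate of $X$. A clinical study, however, most often reports a survival probability or a mean duration. If time is scaled so that follow-up ends at $1$, these are obtained from the Kaplan–Meier integrals

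$$\theta(\varphi)=\int_0^1\varphi(t)f_X(t)\,dt. \tag{2}$$

For example, $\varphi=\mathbf 1_{[0,t_0]}$ gives $\mathbb P(X\le t_0)$, and $\varphi(t)=1-t$ gives $1-\mathbb E(X\wedge1)$.

Each difficulty is well understood on its own. Without errors, (2) is estimated at the rate $n^{-1/2}$ with no smoothness assumption [Stute, 1995]. Without censoring before time $1$, it is a linear functional in the convolution model, and the restricted mean $\mathbb E(X\wedge1)$ is simply estimated by $\bar Y-\mathbb E(\varepsilon)$. One might expect the combined problem to be as hard as the harder of the two.

We show that this is false, and we compute the difference. Let the hazard rates of $X$ and $C$ have Sobolev regularities $s>1/2$ and $r\ge0$. For errors which are ordinary smooth of order $\alpha\ge 1$, in the sense of (A2) and (A3) below, set

$$\nu=\max(2s,\ 2r,\ s+r+1/2),\qquad \kappa=\frac{s+r+1}{2\alpha+\nu}. \tag{3}$$

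For every nonzero $\varphi$ of bounded variation, the minimax risk has the order of the minimax risk without censoring plus $n^{-\kappa}$ (Theorem 2). The extra term is negligible for a survival probability at an interior time, but it can dominate for the restricted mean. With Gaussian errors, the restricted mean has a logarithmic minimax rate, which we also determine (Theorem 3).

The mechanism is the following. The density of the observed events is the product of the hazard rate and the probability of being at risk. If these factors contain oscillations $a\cos(mt)$ and $b\cos(mt)$, their product contains the constant $ab/2$. The error erases the oscillations and keeps the constant, which is then confounded with a shift of the hazard rate.

Little is known about Model (1). Comte et al. [preprint] bound the risks of the numerator and the denominator of their hazard estimator, without lower bounds. In neighbouring models, Van Keilegom and Kekeç [2024] estimate a density from censored and contaminated data, Xiong et al. [2026] estimate a survival function from privatized censored data, and Oh et al. [2019] correct errors in event times with a validation sample. To our knowledge, none of these works gives minimax rates for (2). For uncensored data, linear functionals are studied by Butucea and Comte [2009], Dattner et al. [2011] and Pensky [2017]. Our formula for the risk without censoring is an instance of the principle of Donoho and Liu [1991].

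Our estimator starts from the doubly robust expansion of Robins and Rotnitzky [1992] and adds a second-order U-statistic, in the spirit of Robins et al. [2008]. The third term in $\nu$ is related to the elbow for quadratic functionals, found by Bickel and Ritov [1988] and, in deconvolution, by Butucea [2007]. For unequal regularities the lower bound must compare two mixtures, as in Robins et al. [2009]. Their comparison uses a partition of the sample space, which convolution destroys, so we use an information inequality instead (Lemma 3). In the Gaussian case we match moments, as do Wu and Yang [2020]. The resolution $\log n/\log\log n$ is familiar for compactly supported laws [Meister, 2007].

Section 2 treats ordinary smooth errors and Section 3 Gaussian errors. Section 4 contains the proofs.

**Notations.** We write $f_U$, $S_U(t)=\mathbb P(U\ge t)$ and $h_U$ for the density, survival function and hazard rate of $U$. The Fourier transform is $g^*(u)=\int e^{iux}g(x)dx$, and $\star$ denotes convolution. For $\gamma\ge0$, $H^\gamma$ is the Sobolev space on $(0,1)$, with the restriction norm $\|\cdot\|_\gamma$, so that $\|\cdot\|_0$ is the $\mathbb L^2$ norm. The dual norm is $\|g\|_{-\gamma}=\sup\{\int_0^1 gu:\|u\|_\gamma\le1\}$, and $\|\cdot\|_\infty$ is the supremum norm. We set

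$$Ig(t)=\int_0^tg,\qquad Jg(t)=\int_t^1g,\qquad \bar s=\max(s,r),\qquad \underline s=\min(s,r).$$

The constants hidden in $\lesssim$ and $\asymp$ may depend on $s,r,L,\varphi$ and the error law, but not on $n$ or on the unknown distributions. Throughout, $n$ is large enough and $\varphi$ is not almost everywhere zero.

## 2. Ordinary smooth errors

### 2.1. Setting

The first assumption is in force in the whole paper.

**Assumption (A1).** $X$ is positive and has a hazard rate $h_X$ on $[0,1]$. The variable $C$ takes values in $(0,1]$, has a hazard rate $h_C$ on $[0,1)$, and puts its remaining mass at $1$. For given $s>1/2$, $r\ge0$ and $L>0$, we have $\|h_X\|_s\le L$ and $\|h_C\|_r\le L$.

Let $\mathcal P$ be this class of laws, and define

$$\mathcal R_n(\varphi)=\inf_{\hat\theta}\ \sup_{\mathcal P}\ \big(\mathbb E(\hat\theta-\theta(\varphi))^2\big)^{1/2},$$

where the infimum is over all estimators based on (1). Let $\mathcal R_n^0(\varphi)$ be the same quantity over the subclass $h_C=0$. We call it the risk without censoring.

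We write $(h_1,s_1)=(h_X,s)$, $(h_0,s_0)=(h_C,r)$, $T=X\wedge C$ and $R=S_XS_C$. Note that $R\ge e^{-2L}$ on $[0,1]$. On $\{\delta=d\}$, the variable $T$ has sub-density $h_dR$ on $[0,1)$. In addition, $(T,\delta)$ has an atom of mass $R(1)$ at $(1,0)$.

**Assumption (A2).** The density $f_\varepsilon$ is bounded, and $|f^*_\varepsilon(u)|\gtrsim(1+|u|)^{-\alpha}$ on $\mathbb R$ for some $\alpha\ge1$.

### 2.2. Construction of the pilot estimators

Fix an integer $N\ge\alpha+s+r+2$ and a linear extension operator $\mathcal E$, bounded from $H^\gamma$ to $H^\gamma(\mathbb R)$ for $0\le\gamma\le N$. For $\phi\in H^\alpha$, define $\phi^\flat$ by $(\phi^\flat)^*(u)=(\mathcal E\phi)^*(u)/f_\varepsilon^*(-u)$. By (A2) and Parseval's formula, for all $t\in[0,1]$,

$$\mathbb E\,\phi^\flat(t+\varepsilon)=\phi(t),\qquad \mathbb E\,\phi^\flat(t+\varepsilon)^2\lesssim\|\phi\|_\alpha^2,\qquad \|\phi^\flat\|_\infty\lesssim\|\phi\|_{\alpha+1}. \tag{4}$$

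For a candidate hazard rate $g$ and $d\in\{0,1\}$, consider the residual

$$Z_j^d(\phi,g)=\mathbf 1_{\delta_j=d}\,\phi^\flat(Y_j)-(I(\phi g))^\flat(Y_j).$$

Provided that $\phi(1)=0$ when $d=0$, it satisfies

$$\mathbb E\,Z_j^d(\phi,g)=\int_0^1\phi R\,(h_d-g). \tag{5}$$

Divide $[0,1]$ into $m$ equal cells. Let $V_m$ and $V_m^+$ be the spaces of $C^N$ functions which are polynomials on each cell, of degree at most $N+1$ and $3N+4$ respectively. Let $\Pi_m$ and $\Pi_m^+$ be the $\mathbb L^2$ projections on these spaces. We use three cutoffs, the largest powers of two such that

$$k\le n^{1/(2\alpha+2\bar s+1)},\qquad m\le n^{1/(2\alpha+\nu)},\qquad \ell\le n^{1/(2\alpha+2s)}. \tag{6}$$

Since $k\le m$, we have $V_k\subset V_m$. Put $\zeta(t)=1-(kt-k+1)_+^{N+1}$. This element of $V_k$ equals $1$ outside the last cell and vanishes at $1$.

Let $\bar Z^d$ be the average of $Z^d_j$ over $j\le n/2$. The pilot estimators are

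$$\tilde h_d\in\operatorname*{argmin}_{g\in V_k,\ \|g\|_{s_d}\le L'}\ \ \sup_{\phi\in\zeta V_k,\ \|\phi\|_1\le1}|\bar Z^d(\phi,g)|, \tag{7}$$

where $L'$ is a large enough constant depending on $s,r,L,N$. This is a finite-dimensional convex problem, and we take the solution of least norm.

**Proposition 1.** *Under (A1) and (A2), there is a random variable $\Xi\ge1$ with $\mathbb E\,\Xi^8\lesssim1$ such that, for $d=0,1$,*

$$\|\tilde h_d-h_d\|_0\lesssim k^{-s_d}\,\Xi,\qquad \|I(\tilde h_d-h_d)\|_0\lesssim k^{-s_d-1}\,\Xi .$$

### 2.3. Construction of the estimator of $\theta(\varphi)$

Set $\tilde S_X=e^{-I\tilde h_1}$, $\tilde S_C=e^{-I\tilde h_0}$ and $\tilde R=\tilde S_X\tilde S_C$. Consider the unknown ratios $A=S_X/\tilde S_X$ and $B=S_C/\tilde S_C$. Since $f_X=-(\tilde S_XA)'$ and $A=1+IA'$, Fubini's theorem gives, for any bounded $\psi$,

$$\theta(\psi)=\int_0^1\psi\tilde h_1\tilde S_X+\int_0^1wA',\qquad w=J(\psi\tilde h_1\tilde S_X)-\psi\tilde S_X. \tag{8}$$

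This is a form of the classical Duhamel equation.

For $j>n/2$, put $M_j^d(\phi)=-Z_j^d(\phi/\tilde R,\tilde h_d)$. Let $\mathbb E_2$ be the expectation given the first half of the sample. By (5),

$$\mathbb E_2M_j^1(\phi)=\int_0^1\phi A'B,\qquad \mathbb E_2M_j^0(Jv)=\int_0^1v\,I(AB'). \tag{9}$$

Thus $\int wA'B$ has an unbiased estimator. It differs from the last integral in (8) by $\int wA'(B-1)$, and $B-1$ is close to $I(AB')$.

This leads to the following estimator. Take $\psi=\Pi_\ell\varphi$ in (8), let $w_k=\Pi_kw$, and let $(v_l)$ be an $\mathbb L^2$-orthonormal basis of $V_m^+$. With $n_2=\lceil n/2\rceil$, and $i,j$ ranging over the second half of the sample, define

$$\hat\theta=\int_0^1\psi\tilde h_1\tilde S_X+\frac1{n_2}\sum_jM_j^1(w)-\frac1{n_2(n_2-1)}\sum_{i\ne j}\sum_lM_i^1(w_kv_l)\,M_j^0(Jv_l). \tag{10}$$

### 2.4. Upper bound of the risk

The effect of the integrand is measured by

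$$\rho_n(\varphi)=\inf_{\psi\in H^\alpha}\left(\|\varphi-\psi\|_{-s}+n^{-1/2}\|\psi\|_\alpha\right).$$

Note that $\rho_n(\varphi)\ge n^{-1/2}\|\varphi\|_{-s}\gtrsim n^{-1/2}$.

**Theorem 1.** *Assume (A1) and (A2), and let $\varphi$ be bounded and measurable. With $\kappa$ given by (3), the estimator (10) satisfies*

$$\sup_{\mathcal P}\big(\mathbb E(\hat\theta-\theta(\varphi))^2\big)^{1/2}\lesssim\rho_n(\varphi)+n^{-\kappa}.$$

### 2.5. Lower bound and consequences

**Assumption (A3).** The density $f_\varepsilon$ is positive, and $|f_\varepsilon^*(u)|\lesssim(1+|u|)^{-\alpha}$. Outside a bounded interval, $f_\varepsilon$ has $\lceil\alpha\rceil$ continuous derivatives, all bounded in absolute value by a multiple of $f_\varepsilon$.

Assumptions (A2) and (A3) hold for the Laplace law, with $\alpha=2$. More generally, they hold when $f_\varepsilon^*(u)=(1+\sigma^2u^2)^{-\alpha/2}$ with $\alpha>1$.

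**Theorem 2.** *Assume (A1), (A2) and (A3), and let $\varphi$ have bounded variation. Then*

$$\mathcal R_n^0(\varphi)\asymp\rho_n(\varphi)\qquad\text{and}\qquad \mathcal R_n(\varphi)\asymp\mathcal R_n^0(\varphi)+n^{-\kappa}.$$

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

1. *$\mathcal R_n(\varphi)\asymp n^{-1/2}$ if and only if*
$$\varphi\in H^\alpha,\qquad \min(s,r)\ge\alpha-1\qquad\text{and}\qquad s+r\ge2\alpha-3/2 .$$
2. *The minimax rate for $\mathbb E(X\wedge1)$ is $n^{-\min(\kappa,1/2)}$.*
3. *For $0<t_0<1$, the minimax rate for $S_X(t_0)$ is $n^{-(s+1/2)/(2s+2\alpha)}$, whatever the value of $r$.*
4. *For $0<t_0<1$ and $\alpha>3/2$, the minimax rate for $\mathbb E(X\wedge t_0)$ is $n^{-(s+3/2)/(2s+2\alpha)}+n^{-\kappa}$.*

Consider $\mathbb E(X\wedge1)$ with Laplace errors. The rate is $n^{-6/13}$ when $s=r=1$. If the censoring hazard is only square integrable, the rate is $n^{-(s+1)/(2s+4)}$, which is slower than $n^{-1/2}$ for every $s$.

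In classical survival analysis the likelihood factorizes, and knowing the censoring law brings no information about $X$. Here it can change the rate. If $S_C$ is known, $r\ge\alpha-1$ and $\varphi\in H^\alpha$, then the average of $\delta_j(\varphi/S_C)^\flat(Y_j)$ is unbiased with variance $O(1/n)$, for every $s$. By Corollary 1, this rate is unattainable when $S_C$ is unknown and $s<\alpha-1$.

## 3. Gaussian errors

### 3.1. Construction of the estimator

Let now $\varepsilon\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed. The Hermite polynomials $H_l(y)=\mathbb E(y+i\varepsilon)^l$ satisfy $\mathbb E H_l(t+\varepsilon)=t^l$. The moments $\mu_{d,l}(P)=\mathbb E_P(\mathbf 1_{\delta=d}T^l)$ therefore have the unbiased estimators

$$\hat\mu_{d,l}=\frac1n\sum_{j=1}^n\mathbf 1_{\delta_j=d}H_l(Y_j).$$

Put $K=\lfloor\log n/(4\log\log n)\rfloor$. Fix a countable subset of $\mathcal P$ which is dense for the $\mathbb L^2$ distance between hazard rates. Let $\tilde P$ be its first element minimizing, up to $1/n$,

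$$\max_{d\in\{0,1\},\ 0\le l\le2K+3}|\hat\mu_{d,l}-\mu_{d,l}(P)|.$$

The estimator $\tilde\theta$ is the value of $\theta(\varphi)$ under $\tilde P$.

### 3.2. Bounds of the risk

**Theorem 3.** *Assume (A1), let the error be Gaussian, and let $\varphi\in C^\infty[0,1]$. Then*

$$\mathcal R_n(\varphi)\asymp\left(\frac{\log\log n}{\log n}\right)^{s+r+1},$$

*and $\tilde\theta$ attains this rate.*

The dating error in the pregnancy study of Comte et al. is Gaussian. Theorem 3 shows that, for such errors, Sobolev regularity alone cannot guarantee any polynomial rate, even for a restricted mean duration. This is an asymptotic worst-case statement, and it does not measure the error made on that data set. Both of our estimators use $s$, $r$ and $L$; their data-driven calibration is not addressed here.

## 4. Proofs

We first recall the standard inequalities that we use. Let $0\le\gamma\le\gamma'\le N$ and $\Pi\in\{\Pi_m,\Pi_m^+\}$. Let $v$ be a $C^N$ function which is a polynomial of degree at most $4N+5$ on each of the $m$ cells. Uniformly in $m$,

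$$\|g-\Pi g\|_\gamma\lesssim m^{\gamma-\gamma'}\|g\|_{\gamma'},\qquad \|v\|_{\gamma'}\lesssim m^{\gamma'-\gamma}\|v\|_\gamma,\qquad \|\Pi_mg\|_\infty\lesssim\|g\|_\infty. \tag{11}$$

The first two are the direct and inverse inequalities for splines [DeVore and Lorentz, 1993]; for the third, see de Boor [1976]. They imply that $\|\Pi g\|_{\gamma_1}\lesssim m^{(\gamma_1-\gamma_2)_+}\|g\|_{\gamma_2}$ for $\gamma_1,\gamma_2\in[0,N]$, and that

$$\|g\|_{-\gamma}\lesssim m^{-\gamma}\|g\|_0\quad\text{if } g\perp V_m. \tag{12}$$

For $\gamma\ge0$, the Kato–Ponce inequality [Grafakos and Oh, 2014] and the embedding $H^1\subset\mathbb L^\infty$ give

$$\|ug\|_\gamma\lesssim\|u\|_\infty\|g\|_\gamma+\|u\|_\gamma\|g\|_\infty,\qquad \|ug\|_\gamma\lesssim\|u\|_\infty\|g\|_\gamma+\|u\|_{\gamma+1}\|g\|_0. \tag{13}$$

Finally, if $F$ is smooth, $F(0)=0$ and $\|u\|_\infty\lesssim1$, then

$$\|F(u)\|_\gamma\lesssim\|u\|_\gamma \tag{14}$$

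[Bahouri et al., 2011, Chapter 2]. Inequalities (13) and (14) pass from $\mathbb R$ to $(0,1)$ by extension.

### 4.1. Proof of Proposition 1

Let $(e_l)$ be a basis of $V_k^+$ which is orthonormal in $H^1$. Let $\eta^2$ be the sum, over $l$ and $d$, of the squared centered averages of $\mathbf 1_{\delta_j=d}\,e_l^\flat(Y_j)$, $j\le n/2$.

By (4) and (11), these variables have second moment $\lesssim k^{2\alpha-2}$ and are bounded by a multiple of $k^\alpha$. Since $k^2\le n$, Rosenthal's inequality bounds the $\mathbb L^8$ norm of each centered average by a multiple of $k^{\alpha-1}n^{-1/2}$. There are $O(k)$ averages, so (6) gives

$$(\mathbb E\eta^8)^{1/8}\lesssim k^{\alpha-1/2}n^{-1/2}\le k^{-\bar s-1}.$$

We set $\Xi=1+k^{\bar s+1}\eta$.

Let $\bar h$ be the projection of $h_d$ on $V_k$ in $\mathbb L^2(\zeta R\,dt)$. By equivalence of norms for polynomials on the last cell, $\int\zeta Rv^2\asymp\|v\|_0^2$ for $v\in V_k$. Hence

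$$\|\bar h-\Pi_kh_d\|_0\lesssim\|h_d-\Pi_kh_d\|_0\lesssim k^{-s_d}.$$

By (11), $\|\bar h\|_{s_d}$ is bounded by a constant, and we choose $L'$ larger than this constant.

Let $\phi\in\zeta V_k$ and let $g$ be admissible in (7). Both $\phi$ and $I(\phi g)$ belong to $V_k^+$, and $\|I(\phi g)\|_1\lesssim\|\phi\|_1$. So $\bar Z^d(\phi,g)$ differs from (5) by $O(\eta\|\phi\|_1)$, uniformly in $\phi$ and $g$. At $g=\bar h$, the expectation (5) vanishes. The minimum in (7) is therefore $O(\eta)$, and

$$\Big|\int\phi R(h_d-\tilde h_d)\Big|=\Big|\int\phi R(\bar h-\tilde h_d)\Big|\lesssim\eta\|\phi\|_1\qquad\text{for all }\phi\in\zeta V_k. \tag{15}$$

Taking $\phi=\zeta(\bar h-\tilde h_d)$ and using (11) gives $\|\bar h-\tilde h_d\|_0\lesssim k\eta$. This proves the first bound.

For the second, let $\|u\|_0=1$ and $\phi=(Ju)/R$. Then $\|\phi\|_1\lesssim1$ and $\phi(1)=0$. Put $\phi_k=\zeta\Pi_k\phi$. Poincaré's inequality on the last cell and (11) give

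$$\|\phi-\phi_k\|_0\le\|(1-\zeta)\phi\|_0+\|\phi-\Pi_k\phi\|_0\lesssim k^{-1},$$

$$\|\phi_k\|_1\lesssim\|\Pi_k\phi\|_1+k\|\phi_k-\Pi_k\phi\|_0\lesssim1.$$

Applying (15) to $\phi_k$, we obtain

$$\Big|\int u\,I(h_d-\tilde h_d)\Big|=\Big|\int\phi R(h_d-\tilde h_d)\Big|\lesssim\eta+k^{-1}\|h_d-\tilde h_d\|_0\lesssim k^{-s_d-1}\Xi.\qquad\square$$

### 4.2. Proof of Theorem 1

**Smoothing of the integrand.** Write $\varphi=\psi_0+u$, with $\psi_0\in H^\alpha$ arbitrary. By (11) and (12),

$$\|\psi_0-\Pi_\ell\psi_0\|_{-s}\lesssim\ell^{-s-\alpha}\|\psi_0\|_\alpha,\qquad \|\Pi_\ell\psi_0\|_\alpha\lesssim\|\psi_0\|_\alpha.$$

Since $\Pi_\ell$ is self-adjoint, (11) also gives $\|u-\Pi_\ell u\|_{-s}\lesssim\|u\|_{-s}$ and $\|\Pi_\ell u\|_\alpha\lesssim\ell^{s+\alpha}\|u\|_{-s}$. As $\ell^{s+\alpha}\asymp\sqrt n$, the function $\psi=\Pi_\ell\varphi$ satisfies

$$\|\varphi-\psi\|_{-s}+n^{-1/2}\|\psi\|_\alpha\lesssim\rho_n(\varphi),\qquad\|\psi\|_\infty\lesssim1. \tag{16}$$

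By (14), $\|f_X\|_s\lesssim1$. Hence $|\theta(\varphi)-\theta(\psi)|\lesssim\rho_n(\varphi)$, and it remains to compare $\hat\theta$ with $\theta(\psi)$.

**Deterministic bounds.** The constraints in (7), together with (13) and (14), give

$$\|A\|_{s+1}+\|B\|_{r+1}+\|A'B\|_{\underline s}+\|AB'\|_{\underline s}\lesssim1. \tag{17}$$

Let $D=m^{(\alpha-1-\underline s)_+}$. By (11), $\|\tilde h_d\|_{\alpha-1}\lesssim D$, so that $\|\tilde S_X\|_\alpha+\|1/\tilde R\|_\alpha\lesssim D$. By (13), for $u\in H^\alpha$,

$$\|u\tilde S_X\|_\alpha+\|u/\tilde R\|_\alpha+\|I(u\tilde h_d)\|_\alpha\lesssim\|u\|_\alpha+D\|u\|_\infty.$$

With (4), this yields

$$\big(\mathbb E_2M_j^d(\phi)^2\big)^{1/2}\lesssim\|\phi\|_\alpha+D\|\phi\|_\infty. \tag{18}$$

Setting $D_\psi=D+\|\psi\|_\alpha$, it also yields $\|w\|_\infty+\|w_k\|_\infty\lesssim1$ and $\|w\|_\alpha+\|w_k\|_\alpha\lesssim D_\psi$.

**Bias.** Put $x=A-1$, $y=B-1$ and $e=I(xy')$, so that $I(AB')=y+e$. By Proposition 1,

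$$\|x'\|_0+k\|x\|_0\lesssim k^{-s}\Xi,\qquad \|y'\|_0+k\|y\|_0\lesssim k^{-r}\Xi.$$

Since $y(0)=0$, we also have $\|y\|_\infty\le(2\|y\|_0\|y'\|_0)^{1/2}\lesssim k^{-r-1/2}\Xi$.

By (9), the U-statistic in (10) has conditional mean $\int w_k\,\Pi_m^+(y+e)\,x'B$. With (8), we get

$$\mathbb E_2\hat\theta-\theta(\psi)=\int(w-w_k)yx'+\int w_k(y-\Pi_m^+y)x'-\int w_k(\Pi_m^+y)yx'-\int w_k(\Pi_m^+e)Bx'.$$

Call these four integrals $T_1,\dots,T_4$. By (11) and (6),

$$|T_1|\lesssim k^{-\alpha}D_\psi\,k^{-r-1/2}k^{-s}\,\Xi^2\lesssim n^{-1/2}D_\psi\,\Xi^2.$$

The function $y-\Pi_m^+y$ is orthogonal to $w_k\Pi_mx'$, which belongs to $V_m^+$. So (17) gives

$$|T_2|\lesssim\|y-\Pi_m^+y\|_0\,\|x'-\Pi_mx'\|_0\lesssim m^{-(s+r+1)}.$$

Finally, since $r\ge0$ and $s>1/2$,

$$|T_3|+|T_4|\lesssim\|y\|_0\|y\|_\infty\|x'\|_0+\|x\|_0\|y'\|_0\|x'\|_0\lesssim k^{-(s+r+3/2)}\,\Xi^3.$$

**Variance.** By (18), the linear term of (10) has conditional variance $\lesssim D_\psi^2/n$.

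Let $H_{ij}=\sum_lM_i^1(w_kv_l)M_j^0(Jv_l)$. Its conditional expectations given observation $i$, and given observation $j$, are $M_i^1(\phi_1)$ and $M_j^0(\phi_0)$, where

$$\phi_1=w_k\,\Pi_m^+I(AB'),\qquad \phi_0=J\,\Pi_m^+(w_kg),\qquad g=A'B.$$

By (17) and (11), both functions are uniformly bounded, and $\|\Pi_m^+I(AB')\|_\alpha\lesssim D$. Then (13) gives $\|\phi_1\|_\alpha\lesssim D_\psi$. For $\phi_0$, write

$$\Pi_m^+(w_kg)=w_k\Pi_mg+\Pi_m^+\big(w_k(g-\Pi_mg)\big).$$

The first term has $H^{\alpha-1}$ norm $\lesssim D_\psi$, by the second inequality in (13). The second term has $H^{\alpha-1}$ norm $\lesssim m^{\alpha-1-\underline s}\le D$, by (11). Thus $\|\phi_0\|_\alpha\lesssim D_\psi$.

Let $\Sigma_1$ and $\Sigma_0$ be the conditional second moment matrices of the vectors $(M_i^1(w_kv_l))_l$ and $(M_j^0(Jv_l))_l$. Since $D\le m^{\alpha-1}$, (18) and (11) bound their operator norms by multiples of $m^{2\alpha}$ and $m^{2\alpha-2}$. Their dimension is $O(m)$, so

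$$\mathbb E_2H_{ij}^2=\operatorname{tr}(\Sigma_1\Sigma_0)\lesssim m^{4\alpha-1}.$$

By Hoeffding's decomposition and (18), the conditional variance of $\hat\theta$ is $\lesssim D_\psi^2/n+m^{4\alpha-1}/n^2$.

**Conclusion.** Integrating over the first half of the sample gives

$$\big(\mathbb E(\hat\theta-\theta(\psi))^2\big)^{1/2}\lesssim\frac{\|\psi\|_\alpha+D}{\sqrt n}+m^{-(s+r+1)}+\frac{m^{2\alpha-1/2}}n+k^{-(s+r+3/2)}.$$

We have $m^{-(s+r+1)}\asymp n^{-\kappa}$. The inequality $m^{2\alpha+2\bar s}\le n$ gives $D/\sqrt n\lesssim n^{-1/2}+n^{-\kappa}$. The inequality $m^{2\alpha+s+r+1/2}\le n$ gives $m^{2\alpha-1/2}/n\lesssim n^{-\kappa}$. The last term is of order $n^{-\kappa'}$, where

$$\kappa'=\frac{(s+r+1)+1/2}{(2\alpha+2\bar s)+1}\ge\min\Big(\frac{s+r+1}{2\alpha+2\bar s},\frac12\Big)\ge\min\Big(\kappa,\frac12\Big).$$

The result follows from (16) and $\rho_n(\varphi)\gtrsim n^{-1/2}$. $\square$

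### 4.3. A family of perturbed laws

This construction does not involve the error law, and serves for both lower bounds.

Let $\bar P$ be the law with constant hazard rates $h_0=h_1=\lambda>0$, where $\|\lambda\|_{\bar s}\le L/2$. Put $\bar S(t)=e^{-\lambda t}$, $\bar R=\bar S^2$ and $\mathcal Tu=(\bar S\,Iu)'$. The operator $\mathcal T$ and its adjoint $\phi\mapsto\bar S\phi+J(\bar S'\phi)$ are bounded on every $H^\gamma$, $\gamma\ge0$. Moreover, $\mathcal T$ is invertible on $\mathbb L^2$, with inverse $g\mapsto(Ig/\bar S)'$. We can thus fix $\chi\in C_c^\infty(0,1)$ such that $\int\varphi\,\mathcal T\chi=-1$.

Let $\omega\in C_c^\infty(0,1)$ be orthogonal to the polynomials of degree at most $N+1$, with $\int\omega^2=1$. For $c\in\mathbb R^m$, with Euclidean norm $|c|$, set

$$\Omega_c(t)=\sum_{j=0}^{m-1}c_j\,\omega(mt-j).$$

Scaling (for $\gamma\ge0$) and (12) (for $\gamma<0$) give

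$$\|\Omega_c\|_\gamma+m^{-1}\|\Omega_c'\|_\gamma\lesssim m^{\gamma-1/2}|c|,\qquad|\gamma|\le N. \tag{19}$$

For a small constant $\epsilon>0$, put $a=\epsilon m^{-\bar s}$ and $b=\epsilon m^{-\underline s-1}$. Thus $a\le bm$ and $ab=\epsilon^2m^{-(s+r+1)}$. Let $\iota$ be the index of the less regular hazard rate: $\iota=0$ if $r\le s$, and $\iota=1$ otherwise.

For $\xi\in\{-1,1\}^m$, define the law $P_\xi$ by

$$h_\iota=\lambda-\big(\log(1+b\Omega_\xi)\big)',\qquad h_{1-\iota}=\lambda.$$

Define $Q_\xi$ from $P_\xi$ by adding $\Delta=a\chi(\Omega_\xi-b)$ to $h_1$ and subtracting it from $h_0$.

Both laws have $R=\bar R(1+b\Omega_\xi)$, and both have the same atom at $(1,0)$ as $\bar P$. Under $P_\xi$, the sub-density of $T$ on $\{\delta=d\}$ is

$$\lambda\bar R+b\bar R\,(\lambda\Omega_\xi-\mathbf 1_{d=\iota}\,\Omega_\xi'). \tag{20}$$

Under $Q_\xi$, the function

$$\Delta R=a\chi\bar R\,\big[(1-b^2)\Omega_\xi+b(\Omega_\xi^2-1)\big] \tag{21}$$

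is added to (20) for $d=1$ and subtracted for $d=0$. The function $\Omega_\xi^2-1$ does not depend on $\xi$; it is $1/m$-periodic with mean zero.

**Lemma 1.** *Let $\varphi$ have bounded variation, and write $\theta_P$ for $\theta(\varphi)$ under $P$. For $\epsilon$ small enough, all the laws $P_\xi$ and $Q_\xi$ belong to $\mathcal P$, and*

$$\theta_{P_\xi}=\theta_{\bar P}-\iota b\int\varphi\,(\bar S\Omega_\xi)',$$

$$\theta_{Q_\xi}-\theta_{P_\xi}=-ab\int\varphi\,\mathcal T\chi+a\int\varphi\,\mathcal T(\chi\Omega_\xi)+O(ab/m).$$

*This holds uniformly when $\chi$ is replaced by any element of a bounded subset of $C^N[0,1]$.*

*Proof.* By (19) and (14), $\|(\log(1+b\Omega_\xi))'\|_{\underline s}\lesssim\epsilon$ and $\|\Delta\|_{\bar s}\lesssim\epsilon$. The supremum norms of these two functions are also $O(\epsilon)$. So the hazard rates are positive and satisfy (A1).

Under $P_\xi$ we have $S_X=\bar S(1+\iota b\Omega_\xi)$, which gives the first identity. Under $Q_\xi$, this survival function is multiplied by $e^{-I\Delta}$, and $\|I\Delta\|_\infty\lesssim a/m$. It thus changes by $-\bar S\,I\Delta+e$, with

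$$\|e\|_\infty\lesssim a^2/m^2+ab/m\lesssim ab/m.$$

As $\varphi$ has bounded variation, integration by parts gives $|\int\varphi e'|\lesssim\|e\|_\infty$. The second identity follows. $\square$

### 4.4. Proof of Theorem 2

We need two more lemmas.

**Lemma 2.** *Assume (A3), and let $q(y)=\int_0^1f_\varepsilon(y-t)dt$. For $g\in\mathbb L^2(0,1)$, extended by zero,*

$$\int_{\mathbb R}\frac{(g\star f_\varepsilon)^2}{q}\lesssim\|g\|_{-\alpha}^2.$$

*Proof.* On any bounded interval, $q$ is bounded below. Parseval's formula gives $\int(g\star f_\varepsilon)^2\lesssim\|g\|^2_{-\alpha}$, because $\|g\|_{-\alpha}$ is the $H^{-\alpha}(\mathbb R)$ norm of the extension by zero.

For $|y|$ large, $|f_\varepsilon'|\lesssim f_\varepsilon$ implies that $f_\varepsilon(y-t)\asymp q(y)$ for $t\in[0,1]$. Hence

$$|g\star f_\varepsilon(y)|\le\|g\|_{-\alpha}\,\|f_\varepsilon(y-\cdot)\|_\alpha\lesssim\|g\|_{-\alpha}\,q(y).$$

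We conclude since $\int q=1$. $\square$

**Lemma 3.** *Let $\mu$ be a probability measure. Let $z$, $u_c$ and $v_c$ be centered elements of $\mathbb L^2(\mu)$, with $u_c$ and $v_c$ linear in $c\in\mathbb R^m$. Assume that $|u_\xi|\le1/2$ and $|v_\xi+z|\le1/2$ for all $\xi\in\{-1,1\}^m$. Assume also that, for some $\beta_1\ge\beta_2$,*

$$\mu(u_c^2)\le\beta_1|c|^2,\qquad\mu(v_c^2)\le\beta_2|c|^2,\qquad\mu(z^2)\le m\beta_1.$$

*Let $\mathbf P$ and $\mathbf Q$ be the averages over $\xi$ of $((1+u_\xi)\mu)^{\otimes n}$ and $((1+u_\xi+v_\xi+z)\mu)^{\otimes n}$. Their Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(\mathbf Q,\mathbf P)\le8n\,\mu(z^2)+320\,n^2m\beta_1\beta_2.$$

*Proof.* Consider a richer experiment. Draw $\xi$ uniformly, and then two conditionally independent samples of size $n$. The first comes from $(1+2u_\xi)\mu$ under both hypotheses. The second comes from $\mu$ under the null hypothesis, and from $(1+2v_\xi+2z)\mu$ under the alternative. Choosing, for each index, one of the two observations by a fair coin produces $\mathbf P$ or $\mathbf Q$. It is therefore enough to bound the divergence in the richer experiment.

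We apply the chain rule. The first sample contributes nothing. For an observation of the second sample, let $\mathcal D$ denote all earlier observations, and let $\bar\xi=\mathbb E(\xi\mid\mathcal D)$ under the alternative. Given $\mathcal D$, this observation has law $(1+2v_{\bar\xi}+2z)\mu$ under the alternative and $\mu$ under the null hypothesis. Since $\mathrm{KL}\le\chi^2$, it contributes at most

$$8\mu(z^2)+8\beta_2\,\mathbb E|\bar\xi|^2.$$

Let $\mathrm{MI}$ denote mutual information. Pinsker's inequality and the independence of the signs give

$$\mathbb E|\bar\xi|^2\le2\sum_j\mathrm{MI}(\xi_j;\mathcal D)\le2\,\mathrm{MI}(\xi;\mathcal D).$$

The last information is at most the average divergence between the law of $\mathcal D$ given $\xi$ and the corresponding power of $\mu$. Hence

$$\mathrm{MI}(\xi;\mathcal D)\le n\big(4m\beta_1+8m\beta_2+8\mu(z^2)\big)\le20\,nm\beta_1.$$

Summing the $n$ contributions gives the result. $\square$

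**The risk without censoring.** The minimax theorem, applied on the weakly compact unit ball of $H^s$, gives

$$\rho_n(\varphi)=\max\Big\{\int\varphi g:\ \|g\|_s\le1,\ \|g\|_{-\alpha}\le n^{-1/2}\Big\}. \tag{22}$$

Let $g$ attain this maximum. Take $h_C=0$, and compare $f_X=\lambda\bar S$ with $f_X=\lambda\bar S+\epsilon g$ on $[0,1]$. The second hazard rate is

$$\lambda+\epsilon\,\frac{g+\lambda Ig}{\bar S-\epsilon Ig}.$$

Since $s>1/2$, it is positive and satisfies (A1) for $\epsilon$ small. By Lemma 2, the $\chi^2$ divergence between the two laws of $(Y,\delta)$ is at most a multiple of

$$\epsilon^2\Big(\|g\|_{-\alpha}^2+\big(\textstyle\int g\big)^2\Big)\lesssim\epsilon^2/n.$$

The two values of $\theta(\varphi)$ differ by $\epsilon\rho_n(\varphi)$. Le Cam's two-point bound gives

$$\mathcal R_n(\varphi)\ge\mathcal R_n^0(\varphi)\gtrsim\rho_n(\varphi). \tag{23}$$

Conversely, when $h_C=0$, the average of $\delta_j\psi^\flat(Y_j)$ has risk $\lesssim\rho_n(\varphi)$, by (4) and (16). This proves the first assertion.

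**The interaction term.** By Theorem 1 and (23), it remains to prove that $\mathcal R_n(\varphi)\gtrsim n^{-\kappa}$. We use the laws of Section 4.3 with $m$ given by (6), so that $ab\asymp\epsilon^2n^{-\kappa}$.

Let $\mu$ be the law of $(Y,\delta)$ under $\bar P$. Its density is bounded below by a multiple of $q$ for each value of $\delta$. By (20) and (21), the laws of $(Y,\delta)$ under $P_\xi$ and $Q_\xi$ have $\mu$-densities

$$1+u_\xi\qquad\text{and}\qquad1+u_\xi+v_\xi+z.$$

Here $u_c$ comes from the perturbation in (20), while $v_c$ and $z$ come from the two terms of (21). These functions are centered, $u_c$ and $v_c$ are linear in $c$, and $|u_\xi|+|v_\xi|+|z|\lesssim\epsilon$.

The Fourier series of $\Omega_\xi^2-1$ on $(0,1)$ contains only indices of modulus at least $m$. As $\chi\in C_c^\infty(0,1)$, it follows that $\|\chi\bar R(\Omega_\xi^2-1)\|_{-\alpha}\lesssim m^{-\alpha}$. Lemma 2 and (19) now give

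$$\mu(u_c^2)\lesssim(bm)^2m^{-2\alpha-1}|c|^2,\qquad \mu(v_c^2)\lesssim a^2m^{-2\alpha-1}|c|^2,\qquad \mu(z^2)\lesssim a^2b^2m^{-2\alpha}. \tag{24}$$

The constant $\epsilon$ will be fixed small enough for the divergences below to be small. We then fix a small constant $\epsilon_1>0$. If $\rho_n(\varphi)>\epsilon_1ab$, the claim follows from (23). So we assume that $\rho_n(\varphi)\le\epsilon_1ab$.

*Case $|s-r|\ge1/2$.* Here $\nu=2\bar s$. Fix any $\xi$. By (24), the $\chi^2$ divergence between the observed laws under $Q_\xi$ and $P_\xi$ is $\lesssim a^2m^{-2\alpha}\lesssim\epsilon^2/n$.

By (19), the function $g=a\mathcal T(\chi\Omega_\xi)$ satisfies $\|g\|_s\lesssim1$ and $\|g\|_{-\alpha}\lesssim n^{-1/2}$. So (22) gives $|\int\varphi g|\lesssim\epsilon_1ab$. By Lemma 1, $\theta_{Q_\xi}-\theta_{P_\xi}\ge ab/2$, and the two-point bound gives the claim.

*Case $|s-r|<1/2$.* Here $\nu=s+r+1/2$. Let $\xi$ be uniform on $\{-1,1\}^m$. Lemma 3 and (24) give

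$$\mathrm{KL}(\mathbf Q,\mathbf P)\lesssim\epsilon^4\big(n\,m^{-2(s+r+1)-2\alpha}+n^2m^{-2(s+r)-4\alpha-1}\big)\lesssim\epsilon^4.$$

For $\epsilon$ small, the total variation distance between $\mathbf P$ and $\mathbf Q$ is thus at most $1/2$.

The two random integrals in Lemma 1 have the form $\int\varphi g_\xi$, with $g_c=\iota b(\bar S\Omega_c)'$ or $g_c=a\mathcal T(\chi\Omega_c)$. Recall that $\underline s=s$ when $\iota=1$, and note that $2\underline s+1\ge\nu$. In both cases, (19) gives

$$\|g_c\|_s\lesssim|c|,\qquad\|g_c\|_{-\alpha}\lesssim m^{-\underline s-\alpha-1/2}|c|\lesssim n^{-1/2}|c|.$$

By linearity and (22),

$$\mathbb E\Big(\int\varphi g_\xi\Big)^2=\sup_{|c|=1}\Big(\int\varphi g_c\Big)^2\lesssim\rho_n(\varphi)^2\le(\epsilon_1ab)^2.$$

For $\epsilon_1$ small, Chebyshev's inequality shows that, with probability at least $0.9$,

$$|\theta_{P_\xi}-\theta_{\bar P}|\le ab/4\qquad\text{and}\qquad|\theta_{Q_\xi}-\theta_{\bar P}-ab|\le ab/4.$$

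Comparing an estimator with $\theta_{\bar P}+ab/2$ yields a test between $\mathbf P$ and $\mathbf Q$, whose two error probabilities add up to at least $1/2$. Therefore, under one of the laws $P_\xi$ or $Q_\xi$, the estimator errs by at least $ab/4$ with probability at least $(0.5-0.2)/2$. This proves the claim. $\square$

### 4.5. Proof of Corollary 1

If $\varphi\in H^\alpha$, then $\rho_n(\varphi)\asymp n^{-1/2}$. Conversely, if $\rho_n(\varphi)\lesssim n^{-1/2}$, then $\varphi$ is the limit for $\|\cdot\|_{-s}$ of a bounded sequence of $H^\alpha$, so that $\varphi\in H^\alpha$. The inequality $\kappa\ge1/2$ is equivalent to the two conditions on $(s,r)$. This proves assertions 1 and 2.

Let now $\varphi(t)=(t_0-t)^j\mathbf 1_{t\le t_0}$, with $j\in\{0,1\}$ and $\alpha>j+1/2$. Smoothing $\varphi$ on an interval of length $1/l$ around $t_0$ and applying (11) gives $\|\varphi-\Pi_l\varphi\|_0\lesssim l^{-j-1/2}$ for all $l$. Using (12), and summing (11) over dyadic $l\le\ell$, we get

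$$\|\varphi-\Pi_\ell\varphi\|_{-s}\lesssim\ell^{-s-j-1/2},\qquad\|\Pi_\ell\varphi\|_\alpha\lesssim\ell^{\alpha-j-1/2}.$$

Hence $\rho_n(\varphi)\lesssim\ell^{-s-j-1/2}$.

For the reverse inequality, take $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi^{(N-j-1)}(0)=1$, and set $g(t)=\ell^{1/2-s}\Phi^{(N)}(\ell(t-t_0))$. Then $\|g\|_s\lesssim1$, $\|g\|_{-\alpha}\lesssim n^{-1/2}$ and $\int\varphi g=\ell^{-s-j-1/2}$, so (22) applies.

Thus $\rho_n(\varphi)\asymp n^{-(s+j+1/2)/(2s+2\alpha)}$, which gives assertion 4. For assertion 3, it remains to note that $\kappa>(s+1/2)/(2s+2\alpha)$ for each of the three possible values of $\nu$. $\square$

### 4.6. Proof of Theorem 3

**Upper bound.** Let $P$ be the true law, and mark with a tilde the quantities attached to $\tilde P$. Let $\eta$ be the largest of the differences $|\mu_{d,l}(P)-\mu_{d,l}(\tilde P)|$, $l\le2K+3$. By construction,

$$\eta\le2\max_{d,l}|\hat\mu_{d,l}-\mu_{d,l}(P)|+1/n.$$

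Since $\mathbb EH_l(Y)^2\le(c_0l)^l$ for a constant $c_0$, the choice of $K$ gives $\mathbb E\eta^2\le n^{-1/2+o(1)}$.

Write $\mathbb D=\mathbb E_P-\mathbb E_{\tilde P}$, acting on functions of $(T,\delta)$. The coefficients of the Legendre polynomials grow at most geometrically with the degree. So there is a constant $c_1$ such that, for every polynomial $p$ of degree at most $2K+3$,

$$|\mathbb D[\mathbf 1_{\delta=d}\,p(T)]|\le\eta'\|p\|_0,\qquad\eta'=c_1^K\eta. \tag{25}$$

We still have $\mathbb E\eta'^2\le n^{-1/2+o(1)}$. It therefore suffices to prove that

$$|\tilde\theta-\theta(\varphi)|\lesssim K^{-(s+r+1)}+\eta'. \tag{26}$$

Let $\Lambda$ be the $\mathbb L^2$ projection on polynomials of degree at most $K$, and let $\varpi(t)=t(1-t)$. We use the classical bound $\|g-\Lambda g\|_0\lesssim K^{-\gamma}\|g\|_\gamma$ [Canuto and Quarteroni, 1982]. The Legendre polynomials on $[0,1]$ satisfy $(\varpi L_j')'=-j(j+1)L_j$. Expanding in this basis shows that $I(g-\Lambda g)$ vanishes at $0$ and $1$, and that

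$$\|\varpi^{-1/2}I(g-\Lambda g)\|_0\le K^{-1}\|g-\Lambda g\|_0. \tag{27}$$

We first compare the hazard rates. With $p=\Lambda(h_d-\tilde h_d)$, we have

$$\int\varpi pR(h_d-\tilde h_d)=\mathbb D\big[\mathbf 1_{\delta=d}(\varpi p)(T)-I(\varpi p\tilde h_d)(T)\big].$$

Replace $h_d-\tilde h_d$ by $p$ on the left, and $\tilde h_d$ by $\Lambda\tilde h_d$ on the right. Each replacement costs $O(K^{-s_d}\|\varpi^{1/2}p\|_0)$. The left side is then $\gtrsim\|\varpi^{1/2}p\|_0^2$. The right side is $O(\eta'\|\varpi^{1/2}p\|_0)$, by (25). Hence

$$\|\varpi^{1/2}(h_d-\tilde h_d)\|_0\lesssim K^{-s_d}+\eta'. \tag{28}$$

Next, apply (8) with $\psi=\varphi$ and the hazard rates of $\tilde P$. Put $u=w/\tilde S_X$ and $v=1/S_C$. Then $\|u\|_{s+1}+\|v\|_{r+1}\lesssim1$, and

$$u\tilde h_1=u'+\varphi',\qquad v'=h_0v,\qquad \tilde\theta-\theta(\varphi)=\int uvR(h_1-\tilde h_1).$$

For $x,y\in H^1$, define

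$$\Gamma(x,y)=\mathbb D\big[\delta\,(xy)(T)-I(x'y)(T)\big],\qquad\Gamma_0(y)=\mathbb D\big[I(\varphi'y)(T)\big].$$

The equation for $u$ gives, for every $y$,

$$\Gamma(u,y)-\Gamma_0(y)=\int uyR(h_1-\tilde h_1). \tag{29}$$

If $x(0)=x(1)=0$, the equation for $v$ gives $xv=I(x'v)+I(xvh_0)$, and therefore

$$\Gamma(x,v)=\int xv\tilde R(\tilde h_0-h_0). \tag{30}$$

Set $u_1=I(u'-\Lambda u')$ and $v_1=I(v'-\Lambda v')$. The functions $u-u_1$ and $v-v_1$ are polynomials of degree at most $K+1$, bounded in $H^1$. By (29) with $y=v$, and by bilinearity,

$$\tilde\theta-\theta(\varphi)=\big[\Gamma(u,v_1)-\Gamma_0(v_1)\big]+\Gamma(u_1,v)-\Gamma(u_1,v_1)+\Gamma(u-u_1,v-v_1)-\Gamma_0(v-v_1).$$

We bound the five terms in turn.

- By (27), (28) and (29), the first is $O(K^{-r-1}(K^{-s}+\eta'))$.
- By (27), (28) and (30), the second is $O(K^{-s-1}(K^{-r}+\eta'))$.
- Since $h_1$ and $\tilde h_1$ are bounded, the third is $O(\|u_1\|_1\|v_1\|_0)=O(K^{-(s+r+1)})$.
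- By (25), the fourth is $O(\eta')$.
- In the fifth, replacing $\varphi'$ by $\Lambda\varphi'$ costs $O(K^{-(s+r+1)})$, because $\varphi$ is smooth. What remains is $O(\eta')$, by (25).

This proves (26).

**Lower bound.** Take now $K=\lceil3\log n/\log\log n\rceil$ and $m=m_0K$, where $m_0$ is a fixed integer. We use Section 4.3 with any integer $N\ge s+r+2$ and with $\xi=(1,\dots,1)$. The bracket in (21) is then smooth and $1/m$-periodic, with mean zero.

Let $\pi_K$ be the density of the sum of $K$ independent uniform variables on $[-1/(2m),1/(2m)]$. We replace $\chi$ by

$$\chi_m=\bar R^{-1}\big(\pi_K\star(\chi\bar R)\big).$$

For $m_0$ large, $\chi_m$ is supported in $(0,1)$. The variance of $\pi_K$ tends to zero, so $\chi_m\to\chi$ in $C^N$.

The Fourier transform of $\chi_m\bar R$ vanishes to order $K$ at every nonzero multiple of $2\pi m$; this is the Strang–Fix property of B-splines. Expanding the bracket in (21) in Fourier series, we see that $\Delta R$ is orthogonal to all polynomials of degree less than $K$.

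The Gaussian density satisfies

$$f_\varepsilon(y-t)=f_\varepsilon(y)\sum_{l\ge0}\frac{t^lH_l(y)}{\sigma^{2l}\,l!},\qquad\mathbb E|H_l(\varepsilon)|\le\sigma^l\sqrt{l!}.$$

It follows that

$$\int_{\mathbb R}|(\Delta R)\star f_\varepsilon|\lesssim\sum_{l\ge K}\frac{\sigma^{-l}}{\sqrt{l!}}=n^{-3/2+o(1)}.$$

The total variation distance between the laws of the $n$ observations under $P_\xi$ and $Q_\xi$ therefore tends to zero.

Since $\varphi$ is smooth, (19) gives $\int\varphi\,\mathcal T(\chi_m\Omega_\xi)=O(m^{-N})=o(b)$. By Lemma 1,

$$\theta_{Q_\xi}-\theta_{P_\xi}=ab\,(1+o(1))\asymp K^{-(s+r+1)}.$$

The two-point bound completes the proof. $\square$

## References

H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, 2011.

P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A*, 50:381–393, 1988.

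C. Butucea. Goodness-of-fit testing and quadratic functional estimation from indirect observations. *Ann. Statist.*, 35:1907–1930, 2007.

C. Butucea and F. Comte. Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli*, 15:69–98, 2009.

C. Canuto and A. Quarteroni. Approximation results for orthogonal polynomials in Sobolev spaces. *Math. Comp.*, 38:67–86, 1982.

F. Comte, A. Samson, and J. J. Stirnemann. Censored data and measurement error. Preprint.

F. Comte, A. Samson, and J. J. Stirnemann. Hazard estimation with censoring and measurement error: application to length of pregnancy. *TEST*, 27:338–359, 2018.

I. Dattner, A. Goldenshluger, and A. Juditsky. On deconvolution of distribution functions. *Ann. Statist.*, 39:2477–2501, 2011.

C. de Boor. A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Math. Comp.*, 30:765–771, 1976.

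R. A. DeVore and G. G. Lorentz. *Constructive Approximation.* Springer, 1993.

D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, III. *Ann. Statist.*, 19:668–701, 1991.

L. Grafakos and S. Oh. The Kato–Ponce inequality. *Comm. Partial Differential Equations*, 39:1128–1157, 2014.

A. Meister. Deconvolving compactly supported densities. *Math. Methods Statist.*, 16:63–76, 2007.

E. J. Oh, B. E. Shepherd, T. Lumley, and P. A. Shaw. Raking and regression calibration: methods to address bias from correlated covariate and time-to-event error. arXiv:1905.08330, 2019.

M. Pensky. Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.*, 45:1516–1541, 2017.

J. M. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421, 2008.

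J. M. Robins and A. Rotnitzky. Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, pages 297–331. Birkhäuser, 1992.

J. M. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 3:1305–1321, 2009.

W. Stute. The central limit theorem under random censorship. *Ann. Statist.*, 23:422–439, 1995.

I. Van Keilegom and E. Kekeç. Estimation of the density for censored and contaminated data. *Stat*, 13, 2024.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 48:1981–2007, 2020.

Y. Xiong, L.-P. Chen, and L. Fan. De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320, 2026.
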